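\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Cost of Model Pruning under Activation Dropout in Split Learning with Linear Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated split learning (FedSL) can be made lighter by pruning the client-side model and by randomly dropping activations at the split layer. We determine how much accuracy is lost when the two are combined. Our setting is a linear client-side model with $n$ white Gaussian inputs and $d>n$ activations, a power constraint, a noisy link, and an unrestricted server that estimates the input. The dropout probability, the signal-to-noise ratio and $n/d$ are fixed. For any fixed number $L$ of client-side layers with at most $k$ weights per neuron, the least mean squared error exceeds the limit of wide unpruned models by $\Theta(k^{-2L}+1/d)$. The lower bound holds for every pruning and training rule. It extends to unstructured pruning if $L=1$ or the layers have bounded spectral norm. The upper bound is attained by a data-independent construction. Both rest on an estimate that determines, up to constant factors, the excess error of every linear client that uses its full power. The choice of mask is essential: a single layer with an independent random mask and $k=o(d^{1/6})$ has, with high probability, a constant excess error even after optimal retraining.
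\end{abstract}

\section{Introduction}
Edge devices often cannot store or train a complete neural network. Federated split learning (FedSL) \cite{splitfed} leaves only the first layers on each device and moves the others to a server. The device still pays for its own weights, and it now also pays for sending activations over a wireless link.

Zhang, Ni and Wang \cite{source} proposed to reduce both costs at once, by pruning the client-side model and dropping activations at random before transmission. They bounded the average squared gradient norm in terms of the pruning rate and the split layer. That bound does not involve the dropout probability, whose effect they studied by simulation. Convergence under other forms of activation compression is analyzed in \cite{clapping,kim}. These works bound the error of particular algorithms. They do not say how small a client-side model can be if it has to withstand dropout.

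The two savings conflict. To withstand dropout, the client must spread each input over many activations, and spreading takes weights. A linear client is a frame used as an analog erasure code \cite{gkk}. The authors in \cite{hz,survey} conjectured that the best frames are those whose random subframes follow Wachter's MANOVA spectral law. Kunisky \cite{kunisky} proved convergence to this law for tight frames of $d$ vectors with nearly equal norms and inner products of size $d^{-1/2+o(1)}$. The work closest to ours is \cite{welch}, where the sum of the fourth powers of the inner products appears as a correction to the fourth spectral moment. Sparse tight frames are constructed in \cite{sparseframes,steiner}, and random regular sparse matrices are analyzed in \cite{noma}.

However, we know of no result that gives the least error attainable with a prescribed number of weights. We solve this problem, up to constant factors, for linear clients with $n$ white Gaussian inputs and $d>n$ activations, at fixed dropout probability, noise level and ratio $n/d$. Our contributions are the following.
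\begin{itemize}
\item We prove that the least excess error of a client with a fixed number $L$ of layers and $k$ weights per neuron is $\Theta(k^{-2L}+1/d)$ (Theorem~\ref{thm:main}). The same law holds for unstructured pruning if $L=1$ or the layers have bounded spectral norm.
\item We show that the excess error of every full-power linear client is equivalent to an explicit function of its weights (Theorem~\ref{thm:defect}). No randomness, incoherence or large dimension is assumed.
\item We show that a single layer with an independent random mask and $k=o(d^{1/6})$ cannot approach the optimum, however it is retrained. We also show that the norm condition for deep unstructured models cannot be removed.
\end{itemize}

\section{System Model}
We consider the link between one client and the server. In FedSL, the results apply to each client-side model and to the aggregated one. They concern the model that training produces, whichever algorithm is used. We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

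\subsection{Forward Propagation with Dropout}
\subsubsection{Client-Side Model}
The client maps an input $x\in\mathbb{R}^n$ to the activations $Wx\in\mathbb{R}^d$, where
\begin{equation}\label{power}
W=W_L\cdots W_1,\qquad \|W\|_F^2\le n .
\end{equation}
The hidden widths are arbitrary. The norm bound is the transmit power constraint.

\subsubsection{Activation Dropout}
Each activation is dropped with probability $p$ and kept with probability $\theta=1-p$, independently. Let $\delta_i\in\{0,1\}$ indicate that activation $i$ is kept. The server knows the $\delta_i$ and receives
\[
y_i=\delta_i\big(\sqrt{\zeta}\,(Wx)_i+z_i\big),\qquad 1\le i\le d,
\]
where $z$ is noise. The signal-to-noise ratio $\zeta$ absorbs the usual rescaling by $1/(1-p)$.

\subsubsection{Server-Side Model}
The server computes an arbitrary function $\hat x(y,\delta)$. The error $D(W)$ is the least possible value of $\frac1n\E\|x-\hat x\|^2$. This is also the least squared loss for predicting a label $\langle v,x\rangle$, averaged over unit vectors $v$.

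\subsection{Client-Side Model Pruning}
For integers $k,L\ge1$ and a real $B\ge1$, we consider two classes of models satisfying \eqref{power}.
\begin{itemize}
\item \emph{Per-neuron pruning}, $\mathcal{S}(k,L)$: every row of every $W_l$ has at most $k$ nonzero entries.
\item \emph{Unstructured pruning}, $\mathcal{U}(k,L,B)$: every $W_l$ has at most $kd$ nonzero entries. If $L\ge2$, we also require $\|W_l\|\le B$ for all $l$.
\end{itemize}
For a single layer, the pruning rate $\rho$ of \cite{source} corresponds to $k=(1-\rho)n$.

\section{Performance Analysis}
Two assumptions are in force throughout.

\begin{assumption}\label{a1}
The vectors $x$ and $z$ are standard Gaussian, and $x,z,\delta$ are independent.
\end{assumption}

\begin{assumption}
The numbers $\gamma=n/d\in(0,1)$, $p\in(0,1)$ and $\zeta\in(0,\infty)$ are fixed. We write $\gamma=n_0/d_0$ in lowest terms, so that $(n,d)=(mn_0,md_0)$ for an integer $m$.
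\end{assumption}

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $(\gamma,p,\zeta)$.

Put $h_i=\zeta\delta_i$ and $H=\diag(h_i)$. By Assumption~\ref{a1}, the posterior covariance of $x$ is $G=(I+W^\T HW)^{-1}$. Hence
\[
D(W)=\tfrac1n\,\E\tr G .
\]
Our baseline is the solution $g\in(0,1)$ of
\begin{equation}\label{floor}
\frac{1-g}{g}=\zeta\,\frac{\theta-\gamma(1-g)}{1-\gamma(1-g)} .
\end{equation}
It exists and is unique, since the left side decreases from $\infty$ to $0$ and the right side increases to $\theta\zeta$. We call $D(W)-g$ the \emph{excess error}.

The number $g$ is the error predicted by the MANOVA law, and the inequality $D\ge g$ is a form of the optimality proposed in \cite{hz,survey}. We claim no novelty for this baseline. Our subject is the size of the excess.

For a $d\times n$ matrix $U$ with $U^\T U=I$, put $P=UU^\T$ and
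\[
\Psi_j=(P_{jj}-\gamma)^2+\sum_{l\ne j}P_{jl}^4,\qquad
\Psi(U)=\frac1d\sum_{j=1}^d\Psi_j .
\]
For a general $W$, write $W=U(W^\T W)^{1/2}$ with $U^\T U=I$. If $W$ is rank deficient, any such $U$ may be used. The \emph{defect} of $W$ is
\[
\mathcal{E}(W)=\tfrac1n\|W-U\|_F^2+\Psi(U).
\]

\begin{lemma}\label{lem:lower}
If $\|W\|_F^2\le n$, then $D(W)-g\ge c\,\mathcal{E}(W)$.
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\begin{lemma}\label{lem:upper}
If $U^\T U=I$, then $D(U)-g\le C\,\Psi(U)$.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\begin{lemma}\label{lem:sparse}
Let $U^\T U=I$ and $N,\kappa\ge1$.

(a) If some $Q$ with at most $Nd$ nonzero entries satisfies $\|UU^\T-Q\|_F^2\le\gamma(1-\gamma)d/4$, then $\Psi(U)\ge c/N$.

(b) Every $d\times n$ matrix $V$ with at most $\kappa d$ nonzero entries satisfies $\frac1n\|V-U\|_F^2+\Psi(U)\ge c/\kappa^2$.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

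\begin{theorem}\label{thm:defect}
Every $d\times n$ matrix $W$ with $\|W\|_F^2=n$ satisfies
\[
c\,\mathcal{E}(W)\le D(W)-g\le C\,\mathcal{E}(W).
\]
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\begin{theorem}\label{thm:main}
Let $m,k,L\ge1$.

(a) Every $W\in\mathcal{S}(k,L)$ satisfies
\[
D(W)-g\ \ge\ c\,\Big(\underbrace{k^{-2L}}_{\rm pruning}+\underbrace{1/d}_{\rm finite\ width}\Big).
\]
The same holds on $\mathcal{U}(k,L,B)$, with $c$ depending also on $L$ and $B$.

(b) There is a model in $\mathcal{S}(k,L)\cap\mathcal{U}(k,L,1)$, with all layers of width $d$, such that
\[
D(W)-g\ \le\ C^L\big(k^{-2L}+1/d\big).
\]
If $k\ge n_0$ is a power of two that divides $m$, then $C^L$ can be replaced by $C$.
\end{theorem}
\begin{proof}See Appendix F.\end{proof}

\begin{remark}
Taking $L=1$ and $k=n$ shows that the best unpruned client has error $g+\Theta(1/d)$. For fixed $L$, the loss due to pruning is therefore $\Theta(k^{-2L})$ whenever $k^{2L}/d$ is below a small constant. This loss is caused by dropout. At $p=0$, Jensen's inequality shows that every $W$ with $W^\T W=I$ is optimal, so one weight per neuron suffices.
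\end{remark}

\begin{remark}
The exponent $2L$ has a simple meaning. An activation depends on at most $k^L$ inputs, and a typical input feeds $O(k^L)$ activations. An activation can thus be protected by $O(k^{2L})$ others, and the excess error is of the order of the variance of the fraction of them that survive.
\end{remark}

\section{Comparison of Pruning Strategies}
\emph{Pruning rate.} By Theorem~\ref{thm:main}, a single layer can keep the unpruned order $1/d$ of the excess if and only if $1-\rho=\Omega(d^{-1/2})$. Steiner equiangular frames \cite{steiner} of bounded redundancy have this order of sparsity. At fixed depth $L$, the threshold is $k=\Theta(d^{1/(2L)})$.

\emph{Split layer.} Under per-neuron pruning, a small excess $\varepsilon$ requires $k^{2L}\ge c/\varepsilon$, and so $kL=\Omega(\log(1/\varepsilon))$. Conversely, let $d\ge C/\varepsilon$, and let a fixed power of two $k\ge\max(2,n_0)$ divide $m$. Then Theorem~\ref{thm:main}(b) reaches $\varepsilon$ with $O(\log(1/\varepsilon))$ weights per activation. A single layer needs $\Theta(\varepsilon^{-1/2})$. This comparison holds $d$ fixed, unlike the experiments of \cite{source}, in which deeper split layers are narrower.

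\emph{Choice of mask.} Cutting one layer into identical dense blocks with $k$ inputs each gives at best an excess $\Theta(1/k)$, by Theorem~\ref{thm:main} applied to a block. The optimum is $\Theta(1/k^2)$ when $k^2\le d$. Random masks are worse than both.

\begin{proposition}\label{prop:random}
Let $L=1$, and keep each weight independently with probability $k/n$, where $1\le k=o(d^{1/6})$. With probability tending to one as $d\to\infty$, every $W$ supported on this mask with $\|W\|_F^2\le n$ has $D(W)-g\ge c$.
\end{proposition}
\begin{proof}See Appendix G.\end{proof}

\emph{Norm condition.} The condition $\|W_l\|\le B$ cannot be removed from $\mathcal{U}(k,L,B)$. Alman \cite{alman} proved that, for $N$ a power of two, the $N\times N$ Walsh--Hadamard matrix $F$ is a product of two rectangular matrices with $O(N^{1.48})$ nonzero entries. Normalize $F$ to be orthogonal and take
\[
W=\frac1{\sqrt2}\begin{bmatrix}F\otimes I_N\\ I_N\otimes F\end{bmatrix},\qquad d=2n=2N^2 .
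\]
This is a two-layer unstructured model with $k=O(N^{0.48})$. It has $W^\T W=I$ and $\Psi(W)=1/(16N^2)$. By Lemma~\ref{lem:upper}, its excess is $O(N^{-2})=o(k^{-4})$.

\section{Conclusion}
For linear clients with white Gaussian inputs, a fixed ratio $n/d<1$ and a fixed noisy dropout link, we showed that $k$ weights per neuron at fixed depth $L$ give an optimal excess error of $\Theta(k^{-2L}+1/d)$. The proof reduces the excess error of an arbitrary linear client to an explicit defect of its weights. We did not treat nonlinear clients or gradient quantization. Whether importance-based pruning finds masks of the optimal order remains open.

\appendix

\subsection{Leave-One-Out Identities}
We use the leave-one-out method, familiar from the analysis of linear receivers \cite{tse}. Let $w_i^\T$ be row $i$ of $W$, and put $K=WGW^\T$. A superscript $(i)$ means that $h_i$ is set to zero, and $\E_i$ is the expectation over $\delta_i$ alone. The number $\ell_i=K^{(i)}_{ii}$ does not depend on $\delta_i$. The Sherman--Morrison formula gives
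\begin{gather}
Gw_i=\frac{G^{(i)}w_i}{1+h_i\ell_i},\qquad K_{ji}=\frac{K^{(i)}_{ji}}{1+h_i\ell_i},\label{sm1}\\
K^{(i)}_{jl}-K_{jl}=h_i(1+h_i\ell_i)K_{ji}K_{il}.\label{sm2}
\end{gather}
Define
\begin{gather*}
\varphi(\ell)=\frac{\theta\zeta\ell}{1+\zeta\ell},\qquad \psi(\ell)=\ell\,(1-\varphi(\ell)),\\
\sigma(\ell)=\frac{\theta\zeta}{1+p\zeta\ell}=\zeta\,\frac{\theta-\varphi(\ell)}{1-\varphi(\ell)} .
\end{gather*}
Then $\varphi=\sigma\psi$. By \eqref{sm1}, we have $\E_i[h_iK_{ii}]=\varphi(\ell_i)$ and $\E_iK_{ii}=\psi(\ell_i)$. By \eqref{sm1} and the definition of $G$,
\begin{equation}\label{center}
\E_i\big[(h_i-\sigma(\ell_i))Gw_i\big]=0,\quad \sum_ih_iGw_iw_i^\T=I-G .
\end{equation}
Put $s=(1-g)/g$, $\varphi_*=\gamma(1-g)$ and
\[
\ell_*=\frac{\gamma g}{1-\varphi_*}=\frac{\gamma}{1+(1-\gamma)s}.
\]
Equation \eqref{floor} says that $\zeta\ell_*=\varphi_*/(\theta-\varphi_*)$. Therefore $\varphi(\ell_*)=\varphi_*$, $\psi(\ell_*)=\gamma g$ and $\sigma(\ell_*)=s\le\zeta$.

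Now suppose that $W=U$ has orthonormal columns. Then $0\preceq K\preceq P$, so $\ell_i\in[0,1]$ and the rows of $K$ have norm at most $1$. The symmetric matrix $K\circ K=(K_{ij}^2)$ has row sums at most $1$, so
\begin{equation}\label{schur}
\|K\circ K\|\le1 .
\end{equation}
For $r\ne j$, switching $\delta_r$ from $0$ to $1$ lowers $\ell_j$ by
\begin{equation}\label{drop}
\frac{\zeta\,(K^{(j,r)}_{jr})^2}{1+\zeta K^{(j,r)}_{rr}}\in\Big[\frac{\zeta K_{jr}^2}{1+\zeta},\ \zeta(1+\zeta)^4K_{jr}^2\Big],
\end{equation}
where the bounds follow by applying \eqref{sm1} twice. Since $K+PHK=P$ and $PK=K$,
\begin{equation}\label{res}
(1+s)K=P-P(H-sI)K .
\end{equation}
Put $\xi_l=\ell_l-\ell_*$, $v_l=\E\xi_l^2$ and $\eta_l=\sigma(\ell_l)-s$, so that $|\eta_l|\le C|\xi_l|$. Taking expectations in \eqref{res} and using \eqref{center} gives
\begin{equation}\label{mean}
\E K=gP-gPS,\qquad S_{li}=\E[\eta_lK_{li}].
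\end{equation}

\subsection{Proof of Lemma \ref{lem:lower}}
Write $D=D(W)$, $e=D-g$ and $\varphi_i=\varphi(\ell_i)$.

\emph{Step 1: the baseline.} Rotating the input changes none of $D$, $K$ and $\mathcal{E}$. We may thus assume $W=U\diag(\sqrt{\pi_a})$ with $\sum_a\pi_a\le n$. Put $g_a=\E G_{aa}\in(0,1]$ and
\[
R(t)=\frac{1-t}{\sqrt t},\qquad f(t)=\frac{t(\theta-t)}{1-t}.
\]
Then $R''\ge1$ on $(0,1]$ and $f''\le-2p$ on $[0,1)$. For a fixed $\Lambda=\diag(\lambda_a)$, \eqref{center} and $\sigma^2\psi=\zeta f(\varphi)$ give
\begin{align*}
0&\le\sum_i\E\big\|G^{1/2}(\sigma(\ell_i)I-\Lambda)w_i\big\|^2\\
&=\zeta\sum_i\E f(\varphi_i)-2\sum_a\lambda_a(1-g_a)+\sum_a\lambda_a^2\pi_ag_a .
\end{align*}
Let $R_a=R(g_a)$. If $\pi_a=0$, then $R_a=0$, and we read the quotients by $\pi_a$ below as zero. Optimizing over $\Lambda$ yields
\begin{equation}\label{key}
\sum_a\frac{R_a^2}{\pi_a}\le\zeta\sum_i\E f(\varphi_i).
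\end{equation}
By \eqref{center}, $\sum_i\E\varphi_i=n(1-D)$. The Cauchy--Schwarz and Jensen inequalities turn \eqref{key} into $nR(D)^2\le\zeta d\,f(\gamma(1-D))$. If $D<1$, this says that the left side of \eqref{floor} is at most the right side when $g$ is replaced by $D$. Hence $e\ge0$, which is also clear if $D=1$.

\emph{Step 2: distance to $U$.} Let $R_*=R(g)$, so that $nR_*^2=\zeta d\,f(\varphi_*)$. Define
\[
J(t)=R(t)-R_*-R'(g)(t-g),\quad t_a=\frac{(R_a-R_*\pi_a)^2}{\pi_a}.
\]
We have
\begin{align*}
\sum_aR_a&=nR_*+R'(g)ne+\sum_aJ(g_a),\\
\sum_i\E f(\varphi_i)&\le d\,f(\varphi_*)-f'(\varphi_*)ne-p\sum_i\E(\varphi_i-\varphi_*)^2 .
\end{align*}
Expand $\sum_at_a$, and use these two relations, \eqref{key} and $\sum_a\pi_a\le n$. The terms $nR_*^2$ cancel, leaving
\begin{equation}\label{stab}
\sum_at_a+2R_*\sum_aJ(g_a)+\zeta p\sum_i\E(\varphi_i-\varphi_*)^2\le Cne .
\end{equation}
Factoring the difference of squares gives $t_a\ge R_*(\sqrt{R_a}-\sqrt{R_*\pi_a})^2$. Also, $(\sqrt{R(t)}-\sqrt{R_*})^2\le CJ(t)$ on $(0,1]$. Indeed, the ratio of this square to $J(t)$ is continuous away from $g$, is bounded near $g$ because $J(t)\ge(t-g)^2/2$, and tends to $1$ as $t\to0$. Thus
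\begin{equation}\label{dist}
\|W-U\|_F^2=\sum_a(\sqrt{\pi_a}-1)^2\le Cne .
\end{equation}

\emph{Step 3: transfer to $U$.} The map $X\mapsto(I+XX^\T)^{-1}$ is $1$-Lipschitz in the Frobenius norm. This follows from the resolvent identity, from $XX^\T-YY^\T=X(X-Y)^\T+(X-Y)Y^\T$, and from $\|(I+XX^\T)^{-1}X\|\le1/2$. For $X=H^{1/2}W$, the $i$th diagonal entry of $(I+XX^\T)^{-1}$ is $1-\delta_i\varphi_i/\theta$. Since $\delta_i$ is independent of $\varphi_i$,
\[
\sum_i\E\big(\varphi_i(W)-\varphi_i(U)\big)^2\le\zeta\|W-U\|_F^2 .
\]
From now on all quantities refer to $U$. As $\varphi'\ge c$ on $[0,1]$, \eqref{stab} and \eqref{dist} give $\sum_iv_i\le Cne$.

\emph{Step 4: the bound on $\Psi$.} By \eqref{mean},
\begin{equation}\label{frob}
\|\E K-gP\|_F^2\le\|S\|_F^2\le\sum_l\E\eta_l^2\le Cne .
\end{equation}
We have $\E K_{jj}=\E\psi(\ell_j)=\gamma g+O(\sqrt{v_j})$. Hence $\sum_j(P_{jj}-\gamma)^2\le Cne$.

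Next apply Bessel's inequality to $\ell_j$ and the orthonormal variables $(\delta_r-\theta)/\sqrt{p\theta}$. By \eqref{drop},
\[
v_j\ge\Var\ell_j\ge c\sum_{r\ne j}(\E K_{jr}^2)^2\ge c\sum_{r\ne j}(\E K_{jr})^4 .
\]
The entries of $\E K-gP$ lie in $[-1,1]$, so their fourth powers sum to at most $Cne$ by \eqref{frob}. Therefore $\sum_{j\ne r}P_{jr}^4\le Cne$. Together with \eqref{dist}, this gives $\mathcal{E}(W)\le Ce$.

\subsection{Proof of Lemma \ref{lem:upper}}
Write $\Psi=\Psi(U)$. Let $\tau\in(0,1)$ be a constant chosen below, and let $\mathcal{G}=\{j:\Psi_j\le\tau\}$. At most $d\Psi/\tau$ indices lie outside $\mathcal{G}$. For these indices, replace $h_l$ by the constant $s$ and set $\eta_l=0$. The resulting change in $G$ has rank at most $d\Psi/\tau$ and norm at most $1$. It therefore suffices to prove $\E\tr G-ng\le Cd\Psi$ for the modified model. Relations \eqref{sm1}, \eqref{sm2}, \eqref{schur}, \eqref{res} and \eqref{mean} remain valid. The identities involving $\E_i$ hold for $i\in\mathcal{G}$, and \eqref{drop} holds for $r\in\mathcal{G}$. If $\mathcal{G}$ is empty, then $G=gI$ and we are done.

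In Steps 1--4, we let the signal-to-noise ratio be any $\zeta'\in[0,\zeta]$, with the corresponding $g,s,\ell_*$. At $\zeta'=0$ these equal $1,0,\gamma$. The constants in these steps do not depend on $\zeta'$ or $\tau$.

For $j,l\in\mathcal{G}$, put $A_{jl}=P_{jl}^2$ if $j\ne l$, and $A_{jj}=0$. This matrix is symmetric, and its $j$th row sum is at most $P_{jj}(1-P_{jj})\le1/4$. For $j\in\mathcal{G}$, define
\[
\mu_j=\E\xi_j,\quad u_j=\Var\ell_j,\quad Z_j=\sum_{l\in\mathcal{G}}A_{jl}\xi_l^2 .
\]
Thus $v_j=\mu_j^2+u_j$. Put $\bar v=\max_{j\in\mathcal{G}}v_j$.

\emph{Step 1: fourth moments.} Fix $j\in\mathcal{G}$, and let $F_j=\sum_{i\ne j}\E K_{ji}^4$. We claim that
\begin{equation}\label{four}
F_j\le C(\Psi_j+\E Z_j^2).
\end{equation}
Put $M_{li}=(h_l-s-\eta_l)K_{li}$. It vanishes for $l\notin\mathcal{G}$. For $l\in\mathcal{G}$, we have $\E_lM_{li}=0$ and $|M_{li}|\le\zeta|K_{li}|$. Row $j$ of \eqref{res} reads
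\[
a_jK_{ji}=P_{ji}-\sum_{l\ne j}P_{jl}M_{li}-\sum_{l\ne j}P_{jl}\eta_lK_{li},
\]
where $a_j=1+s(1-P_{jj})+P_{jj}h_j\ge1$. Multiply by $K_{ji}^3$, sum over $i\ne j$ and take expectations. The left side is at least $F_j$. We bound the three terms on the right.

The first term contributes at most $\Psi_j^{1/4}F_j^{3/4}$, by H\"older's inequality.

For the second term, $K^{(l)}$ does not depend on $\delta_l$, so
\begin{align*}
\big|\E[M_{li}K_{ji}^3]\big|&=\big|\E\big[M_{li}\big(K_{ji}^3-(K^{(l)}_{ji})^3\big)\big]\big|\\
&\overset{(a)}{\le}C\,\E\big[|K_{jl}|K_{li}^2\big(K_{ji}^2+(K^{(l)}_{ji})^2\big)\big]\\
&\overset{(b)}{\le}C\,\E\big[|K_{jl}|K_{li}^2K_{ji}^2\big].
\end{align*}
Here (a) follows from \eqref{sm2}. For (b), first bound $|K_{jl}|K_{li}^2$ by its value at $K^{(l)}$, using \eqref{sm1}. Then note that $\E\Phi(K^{(l)})\le p^{-1}\E\Phi(K)$ for every $\Phi\ge0$, since $K=K^{(l)}$ when $\delta_l=0$. By \eqref{schur} and the Cauchy--Schwarz inequality,
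\begin{align*}
&\sum_{l,i\ne j}|P_{jl}K_{jl}|\,K_{li}^2K_{ji}^2\\
&\quad\le\Big(\sum_{l\ne j}P_{jl}^2K_{jl}^2\Big)^{\frac12}\Big(\sum_{i\ne j}K_{ji}^4\Big)^{\frac12}
\le\Psi_j^{\frac14}\Big(\sum_{i\ne j}K_{ji}^4\Big)^{\frac34}.
\end{align*}
The second term thus contributes at most $C\Psi_j^{1/4}F_j^{3/4}$.

For the third term, the vector $(\sum_{l\ne j}P_{jl}\eta_lK_{li})_i$ has Euclidean norm at most $CZ_j^{1/2}$, because $\|K\|\le1$. Its $4$-norm is no larger. By H\"older's inequality, it contributes at most $C(\E Z_j^2)^{1/4}F_j^{3/4}$. This proves \eqref{four}.

\emph{Step 2: variances.} The Efron--Stein inequality \cite[Thm.~3.1]{blm} bounds the variance of a function of independent variables by half the sum of its mean squared changes when one variable is resampled. By \eqref{drop}, resampling $\delta_r$ changes $Z_j$ by at most $C\sum_lA_{jl}K_{lr}^2$. By \eqref{schur}, the squares of these bounds sum over $r$ to at most $C\sum_lA_{jl}^2\le C\Psi_j$. Hence $\E Z_j^2\le C\Psi_j+(Av)_j^2$. The same inequality and \eqref{drop} give $u_j\le CF_j$. With \eqref{four}, we obtain
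\begin{equation}\label{var}
u_j\le C\big(\Psi_j+\bar v\,(Av)_j\big).
\end{equation}

\emph{Step 3: means.} Entry $(j,j)$ of \eqref{mean} is
\begin{equation}\label{diag}
(1+s)\E\psi(\ell_j)+P_{jj}(S_{jj}-1)=-\sum_{l\ne j}P_{jl}S_{lj},
\end{equation}
where $S_{jj}=\E[\varphi(\ell_j)-s\psi(\ell_j)]$. Replacing $P_{jj}$ by $\gamma$ costs $O(\Psi_j^{1/2})$. Since $1+(1-\gamma)s=\gamma/\ell_*$, the left side then becomes
\[
\frac{\gamma}{\ell_*}\,\E\big[(1-\varphi(\ell_j))\xi_j\big]=\frac{\gamma^2g}{\ell_*^2}\,\mu_j+O(v_j).
\]
On the right side, \eqref{mean} gives
\[
S_{lj}=gP_{lj}\E\eta_l-g(PS)_{lj}\E\eta_l+\Cov(\eta_l,K_{lj}).
\]
For $l\in\mathcal{G}$, we have $\E\eta_l=\sigma'(\ell_*)\mu_l+O(v_l)$ and $\Var\eta_l\le Cu_l$. Moreover, $\sum_lS_{lj}^2\le\sum_l\E\eta_l^2\,\E K_{lj}^2\le C\bar v$. The Cauchy--Schwarz inequality now yields
\begin{align*}
\sum_{l\ne j}P_{jl}^2\E\eta_l&=\sigma'(\ell_*)(A\mu)_j+O((Av)_j),\\
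\Big|\sum_{l\ne j}P_{jl}(PS)_{lj}\E\eta_l\Big|^2&\le C\bar v\,(Av)_j,\\
\Big|\sum_{l\ne j}P_{jl}\Cov(\eta_l,K_{lj})\Big|^2&\le C(Au)_j .
\end{align*}
Divide \eqref{diag} by $\gamma^2g/\ell_*^2\ge1/(1+\zeta)$. With $\omega=-\sigma'(\ell_*)\ell_*^2/\gamma^2\ge0$, we obtain
\begin{equation}\label{lin}
\big((I-\omega A)\mu\big)_j^2\le C\big(\Psi_j+\bar v\,v_j+\bar v\,(Av)_j+(Au)_j\big).
\end{equation}
Since $-\ell\sigma'(\ell)\le\sigma(\ell)$,
\[
\omega\gamma(1-\gamma)\le\frac{(1-\gamma)s\ell_*}{\gamma}=\frac{(1-\gamma)s}{1+(1-\gamma)s}\le\frac{\zeta}{1+\zeta}.
\]
The row sums of $A$ are at most $\gamma(1-\gamma)+\sqrt\tau$. We require $\sqrt\tau\le\gamma(1-\gamma)/(2+2\zeta)$. Then the row sums of $\omega A$ are at most $1-1/(2+2\zeta)$. As $A$ is symmetric and nonnegative, $(I-\omega A)^{-1}$ has norm at most $2+2\zeta$ for both the maximum norm and the Euclidean norm.

\emph{Step 4: continuity.} Combining \eqref{var} and \eqref{lin} in each of these norms gives a constant $C_0\ge1$ such that
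\[
\bar v\le C_0(\tau+\bar v^2),\qquad
\sum_{j\in\mathcal{G}}v_j\le C_0\Big(d\Psi+\bar v\sum_{j\in\mathcal{G}}v_j\Big).
\]
Fix $\tau$ so that also $\tau\le1/(8C_0^2)$. The first inequality then excludes the value $\bar v=1/(2C_0)$. At $\zeta'=0$, we have $\ell_j=P_{jj}$, so $\bar v\le\tau<1/(2C_0)$. Since $\bar v$ is continuous in $\zeta'$, it stays below $1/(2C_0)$ up to $\zeta'=\zeta$. The second inequality now gives $\sum_{j\in\mathcal{G}}v_j\le2C_0d\Psi$.

\emph{Step 5: the trace.} Let $\beta=\varphi'(\ell_*)/\psi'(\ell_*)>0$ and $\chi=\beta\psi-\varphi$, so that $\chi'(\ell_*)=0$. We have $\tr K=\tr G$, $\sum_lh_lK_{ll}=n-\tr G$ and $d\,\chi(\ell_*)=(1+\beta)ng-n$. Hence
\[
(1+\beta)(\E\tr G-ng)=\sum_l\big(\E[(\beta-h_l)K_{ll}]-\chi(\ell_*)\big).
\]
For $l\in\mathcal{G}$, the summand equals $\E\chi(\ell_l)-\chi(\ell_*)=O(v_l)$. Each of the at most $d\Psi/\tau$ other summands is $O(1)$. The sum is therefore at most $Cd\Psi$.

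\subsection{Proof of Lemma \ref{lem:sparse}}
Put $\gamma'=\gamma(1-\gamma)$ and $\Psi=\Psi(U)$.

(a) Since $\|P\|_F^2=\tr P=\gamma d$, we have $\sum_{i\ne j}P_{ij}^2\ge d(\gamma'-\Psi)$. The entries outside the support of $Q$ contribute at most $\gamma'd/4$ to this sum. Those inside contribute at most $d\sqrt{N\Psi}$, by the Cauchy--Schwarz inequality. Thus $\Psi+\sqrt{N\Psi}\ge3\gamma'/4$, which gives the claim.

(b) Let $\alpha=\gamma'/128$ and $\Delta=\kappa/\alpha$. At most $\alpha d$ rows and $\alpha d$ columns of $V$ have more than $\Delta$ nonzero entries. Let $\tilde U$ be $U$ with these rows and columns set to zero. Then $\|\tilde U\|\le1$ and $\|U-\tilde U\|_F^2\le2\alpha d$, so
\[
\|P-\tilde U\tilde U^\T\|_F\le2\sqrt{2\alpha d}=\sqrt{\gamma'd}/4 .
\]
Let $Y$ be the restriction of $\tilde U$ to the support of $V$. Then $\|\tilde U-Y\|_F\le\|U-V\|_F$. Each row and column of $Y$ has at most $\Delta$ nonzero entries and Euclidean norm at most $1$. Its absolute sum is thus at most $\sqrt\Delta$, and so $\|Y\|\le\sqrt\Delta$. It follows that
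\[
\|\tilde U\tilde U^\T-YY^\T\|_F\le2\sqrt\Delta\,\|U-V\|_F .
\]
If the right side exceeds $\sqrt{\gamma'd}/4$, then $\|U-V\|_F^2/n\ge c/\kappa\ge c/\kappa^2$. Otherwise, part (a) applies with $Q=YY^\T$ and $N=\Delta^2$.

\subsection{Proof of Theorem \ref{thm:defect}}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, put $\varepsilon=\|W-U\|_F^2/n$ and $W'=2U-W$. For any matrix $X$,
\[
\tr(I+X^\T X)^{-1}=\min_V\big(\|I-VX\|_F^2+\|V\|_F^2\big),
\]
and the minimizer $V=(I+X^\T X)^{-1}X^\T$ has norm at most $1/2$. Use the minimizer for $H^{1/2}U$ as a trial matrix for both $H^{1/2}W$ and $H^{1/2}W'$. The parallelogram law gives
\[
D(W)+D(W')\le2D(U)+\zeta\varepsilon/2 .
\]
We have $\|W'\|_F^2=(1+2\varepsilon)n$. Also, $(1+\lambda t)^{-1}\ge\lambda^{-1}(1+t)^{-1}$ for $\lambda\ge1$ and $t\ge0$. Lemma~\ref{lem:lower} applied to $W'/\sqrt{1+2\varepsilon}$ therefore gives $D(W')\ge g/(1+2\varepsilon)\ge g-2\varepsilon$. Hence $D(W)-g\le2(D(U)-g)+C\varepsilon$, and Lemma~\ref{lem:upper} completes the proof.

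\subsection{Proof of Theorem \ref{thm:main}}
\emph{Lower bound.} By Lemma~\ref{lem:lower}, it suffices to bound $\mathcal{E}(W)$ from below. Lemma~\ref{lem:sparse}(a) with $Q=P$ and $N=d$ gives $\mathcal{E}(W)\ge c/d$. If $W\in\mathcal{S}(k,L)$, or if $L=1$, then $W$ has at most $k^Ld$ nonzero entries. Lemma~\ref{lem:sparse}(b) then gives $\mathcal{E}(W)\ge ck^{-2L}$.

Now let $W\in\mathcal{U}(k,L,B)$ with $L\ge2$. We split $W$ into a sparse part and a low-rank part, following an idea of Valiant \cite{valiant}. Given $\alpha\in(0,1)$, set to zero every row and column of every layer that has more than $k/\alpha$ nonzero entries. Let $V$ be the product of the new layers. Each layer changes by rank at most $2\alpha d$, and its norm does not grow. Hence $\|V\|\le B^L$ and $\operatorname{rank}(W-V)\le2L\alpha d$. Therefore
\[
\|P-VV^\T\|_F\le(1+B^L)\big(\|U-W\|_F+2B^L\sqrt{2L\alpha d}\big).
\]
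Every row and column of $V$ has at most $(k/\alpha)^L$ nonzero entries. Choose $\alpha$ small in terms of $\gamma,L,B$. Then either $\|U-W\|_F^2/n$ exceeds a positive constant depending on $\gamma,L,B$, or Lemma~\ref{lem:sparse}(a) applies with $Q=VV^\T$ and $N=(k/\alpha)^{2L}$. This proves (a).

\emph{A mixing layer.} We use flat orthogonal blocks with random signs and permutations, as in fast randomized transforms \cite{ailon} and structured layers \cite{monarch}. Let $1\le b\le m$. Divide $m$ coordinates into $\lceil m/b\rceil$ blocks whose sizes differ by at most one. These sizes lie in $[b/2,b]$. Let $T$ apply a uniformly random permutation, then independent uniform signs, and then the Hartley matrix on each block. For a block of size $t$, this orthogonal matrix has entries $(\cos\frac{2\pi ij}{t}+\sin\frac{2\pi ij}{t})/\sqrt t$, whose squares are at most $2/t$. Thus $T$ is orthogonal and has at most $b$ nonzero entries per row.

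Let $w$ be a unit vector, and put $\nu=\|w\|_4^4\ge1/m$. For $m>1$, two given coordinates land in the same block with probability at most $(b-1)/(m-1)$. The expected sum of $w_i^2w_j^2$ over ordered pairs $i\ne j$ in the same block is therefore at most $(1-\nu)(b-1)/(m-1)\le(b-1)/m$. The last bound is trivial for $m=1$. Independent uniform signs $\epsilon_i$ satisfy
\[
\E\Big(\sum_i\epsilon_it_i\Big)^4=\sum_it_i^4+3\sum_{i\ne j}t_i^2t_j^2 .
\]
These facts give
\begin{equation}\label{mix1}
\E\|Tw\|_4^4\le24\,(\nu/b+1/m).
\end{equation}
If $b$ is a power of two dividing $m$, use Walsh--Hadamard blocks instead. All their squared entries equal $1/b$, so the same calculation gives
\begin{equation}\label{mix2}
\E\|Tw\|_4^4-3/m\le(\nu-3/m)/b .
\end{equation}

\emph{The client.} If $k<n_0$, take a coordinate embedding followed by identity layers. Its excess is at most $1\le n_0^{2L}k^{-2L}$. Assume now that $k\ge n_0$.

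By Horn's theorem \cite{horn}, every vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum. So there is a $d_0\times d_0$ orthogonal projection of rank $n_0$ with constant diagonal $\gamma$. Equivalently, there are $q_1,\dots,q_{d_0}\in\mathbb{R}^{n_0}$ with $\sum_aq_aq_a^\T=I$ and $\|q_a\|^2=\gamma$.

Put $b_1=\min(\lfloor k/n_0\rfloor,m)$, and $b_l=\min(k,m)$ for $l\ge2$. For $a\le d_0$ and $l\le L$, let $T_{a,l}$ be independent mixing layers with parameter $b_l$. Let $W_1$ be the vertical stack of the blocks $q_a^\T\otimes T_{a,1}$. For $l\ge2$, let $W_l$ be block diagonal with blocks $T_{a,l}$. Every layer has orthonormal columns and at most $k$ nonzero entries per row. Hence $W$ lies in both classes, and $W^\T W=I$.

With $O_a=T_{a,L}\cdots T_{a,1}$, block $(a,a')$ of $WW^\T$ equals $\langle q_a,q_{a'}\rangle\,O_aO_{a'}^\T$. The diagonal blocks are exactly $\gamma I$. For an orthogonal $m\times m$ matrix $O$, put $\nu(O)=\frac1m\sum_{i,j}O_{ij}^4$. Then
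\[
\Psi(W)=\frac1{d_0}\sum_{a\ne a'}\langle q_a,q_{a'}\rangle^4\,\nu(O_aO_{a'}^\T).
\]
For $a\ne a'$, the matrix $O_aO_{a'}^\T$ arises from the identity by $L$ multiplications on the left and $L$ on the right, all independent. Apply \eqref{mix1} to the columns for a left multiplication and to the rows for a right one. Since $\nu(I)=1$,
\[
\E\nu(O_aO_{a'}^\T)\le24^{2L}\Big(\prod_lb_l^{-2}+\frac{2L}{m}\Big).
\]
The product is at most $1/m$ if some $b_l=m$, and at most $4n_0^2k^{-2L}$ otherwise.

If $k$ is a power of two dividing $m$, let $b_1$ be the largest power of two not exceeding $k/n_0$, and use \eqref{mix2}. This gives
\[
\E\nu(O_aO_{a'}^\T)\le4n_0^2k^{-2L}+3/m .
\]
In both cases, choose a realization with $\Psi(W)\le\E\Psi(W)$. Lemma~\ref{lem:upper} and $m=d/d_0$ prove (b).

\subsection{Proof of Proposition \ref{prop:random}}
View the mask as a bipartite graph. Its expected number of cycles of length $2t$ is at most $(dn)^t(k/n)^{2t}=k^{2t}/\gamma^t$. With probability tending to one, all cycles of lengths $4$ and $6$ can thus be removed by deleting $o(d)$ rows. Work on this event.

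Let $\varepsilon\in(0,1)$ be a constant, and suppose that some $W$ supported on the mask has $\mathcal{E}(W)\le\varepsilon$. Let $V$ be the restriction of $U$ to the remaining graph. For large $d$, we have $\|U-V\|_F^2\le\varepsilon n+o(d)\le2\varepsilon n$. The rows and columns of $V$ have norm at most $1$.

Every closed walk of length $6$ in the remaining graph lies on a tree. It is therefore the image of the tour of one of the five rooted plane trees with three edges, and its weight is a product of squared entries. Summing over one leaf at a time gives $\tr(V^\T V)^3\le5n$. So $X=V^\T V-I$ satisfies $\tr|X|^3\le6n$. Also, $\tr|X|\le2\sqrt n\,\|U-V\|_F$. Hence
\[
\|X\|_F^2\le\big(\tr|X|\cdot\tr|X|^3\big)^{1/2}\le C\varepsilon^{1/4}n .
\]
Let $t_i=\sum_aV_{ia}^2-\max_aV_{ia}^2$. Two columns share at most one row, so
\[
\|X\|_F^2\ge\sum_i\sum_{a\ne a'}V_{ia}^2V_{ia'}^2\ge\sum_it_i^2 .
\]
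Thus $\sum_it_i\le C\varepsilon^{1/8}n$. Keeping only an entry of largest magnitude in each row of $V$ gives a matrix $V'$ with at most $d$ nonzero entries and $\|V'-U\|_F^2\le C\varepsilon^{1/8}n$. For small $\varepsilon$, this contradicts Lemma~\ref{lem:sparse}(b) with $\kappa=1$. Every $W$ on the mask therefore has $\mathcal{E}(W)>\varepsilon$, and Lemma~\ref{lem:lower} completes the proof.

\end{document}
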